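# Sharp Convergence Rates for Random Voronoi Prototype Classification in Metric Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** Classifiers are often needed for features that carry a distance and no other structure. Györfi and Weiss (2021) proved that Proto-NN, the majority vote in the Voronoi cells of $m$ random prototypes, is universally consistent in every separable metric space. They left its rate of convergence open, and we determine it. Under their margin condition with exponent $\alpha$ and their smoothness condition with exponent $\gamma\le\min(1,1/\alpha)$, the worst-case excess risk from $n$ labeled observations has exact order
$$m^{-\gamma(1+\alpha)}+(m/n)^{\min\{(1+\alpha)/2,\ \kappa\}},$$
with one logarithmic factor in the second term when its two exponents coincide. Here $\kappa=1$ in general metric spaces, $\kappa=2$ in Euclidean space of any fixed dimension, and $\kappa=3$ under the strong density assumption. Proto-NN therefore attains the $k$-nearest neighbor rate exactly when $\alpha<1$, $\alpha<3$ and $\alpha<5$, respectively. Above these thresholds it is polynomially slower, even if $m$ is chosen with knowledge of the distribution. We also show that it attains the classical rate under Hölder continuity alone, and that it has no uniform rate under the smoothness condition of Chaudhuri and Dasgupta.

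## 1 Introduction

Curves, graphs and probability distributions are now common inputs to learning algorithms, and they are most naturally compared through a metric. The $k$-nearest neighbor ($k$-NN) rule is the standard classifier for such data. It is universally consistent in Euclidean space (Stone, 1977), but it can be inconsistent in general separable metric spaces (Cérou and Guyader, 2006). Hanneke et al. (2021) showed that the compression rule OptiNet is consistent in all such spaces. Györfi and Weiss (2021) obtained the same guarantee for a much simpler rule, Proto-NN, which draws $m$ prototypes at random and takes a majority vote in each Voronoi cell.

Convergence rates for local averaging classifiers have a long history. Under Hölder smoothness, a strong density assumption and the margin condition of Mammen and Tsybakov (1999), Audibert and Tsybakov (2007) identified the minimax rate. Kohler and Krzyżak (2007) studied classical local averaging rules in this setting. Chaudhuri and Dasgupta (2014) and Döring et al. (2018) removed the density assumption for $k$-NN by measuring smoothness through the probability of balls. Györfi and Weiss (2021) extended this approach to several classes in metric spaces. They also proved the $k$-NN rate for a hybrid rule, related to that of Xue and Kpotufe (2018), which labels each prototype by its $k$ nearest neighbors. The hybrid is not universally consistent.

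For Proto-NN itself, Györfi and Weiss (2021, Section 3) posed as an open problem the derivation of rates under their conditions, or under any of the others reviewed in their introduction. Later work concerns Euclidean space. Kerem and Weiss (2023) obtained nearly minimax rates for OptiNet, and Bettinger et al. (2026) studied the pointwise error of prototype rules through the shape regularity of their cells. One difficulty is that a $k$-NN vote always has $k$ voters, whereas a Voronoi cell may contain very few. To our knowledge, the effect of these rare small cells on the excess risk has not been determined, even in Euclidean space.

This paper makes three contributions. First, we prove upper bounds for Proto-NN in every separable metric space, and improve them in Euclidean space and under the strong density assumption. Second, we prove matching lower bounds for all $m\le n$, including the logarithmic factors. They show that Proto-NN stops attaining the $k$-NN rate at margin exponents $1$, $3$ and $5$ in the three settings, and that no tuning of $m$ to the distribution prevents this. Third, we treat Hölder continuity without a density assumption and the condition of Chaudhuri and Dasgupta (2014), the other two smoothness conditions in the open problem.

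Section 2 describes the rule. Section 3 gives the upper and lower bounds, and Section 4 covers the other smoothness conditions. Section 5 discusses the scope of the results. All proofs are in the appendix.

## 2 The Prototype Method

### 2.1 Preliminaries

Let $(\mathcal X,\rho)$ be a separable metric space with closed balls $B(x,r)$. Let $(X,Y)\sim P$ take values in $\mathcal X\times\{1,\dots,M\}$, where $M\ge2$. Write $\mu$ for the law of $X$, $S$ for its support, and $P_j(x)=\mathbb P(Y=j\mid X=x)$. The regret of label $y$ at $x$ is
$$w_y(x)=\max_jP_j(x)-P_y(x).$$
A Bayes rule $g^*$ has zero regret everywhere, and the excess risk of a classifier $g$ is
$$\mathcal E(g)=\int w_{g(x)}(x)\,\mu(dx).$$
The margin $\Delta(x)$ is the difference between the two largest of $P_1(x),\dots,P_M(x)$. Thus $w_y(x)\ge\Delta(x)$ for every $y\ne g^*(x)$.

### 2.2 Cellwise Majority Vote

Let $(X_1,Y_1),\dots,(X_n,Y_n)$ be an i.i.d. sample from $P$. Independently, draw i.i.d. prototypes $Z_1,\dots,Z_m$ from $\mu$. Assign each $x$ to its nearest prototype $Z(x)$, breaking ties by index, and let $V_1,\dots,V_m$ be the resulting cells. Proto-NN is the classifier
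$$g_{n,m}(x)=\operatorname*{argmax}_{y}\sum_{i=1}^n1\{X_i\in V_l,\ Y_i=y\},\qquad x\in V_l .$$
Tied votes go to the smallest label; our proofs also cover uniformly random tie breaking. We write $\mathcal E_{n,m}(P)=\mathbb E\,\mathcal E(g_{n,m})$.

The following example illustrates the mechanism behind our lower bounds.

**Example 1.** Let $P_2\equiv3/4$ and $P_1\equiv1/4$. Put half of the mass of $X$ near the origin of a Hilbert space, and divide the rest equally among tiny clusters around $n$ orthonormal vectors. A cluster without a prototype is assigned to a prototype near the origin. For $m\le n$, about half of the prototypes therefore have cells of mass about $1/n$, and each of these cells votes wrongly with constant probability. This contributes order $m/n$ to the excess risk. The excess risk of $k$-NN is exponentially small in $k$.

## 3 Theoretical Properties

We first introduce a population version of the rule. We then bound the bias and variance terms and show that the bounds are sharp. Constants hidden in $\lesssim$ and $\asymp$ may depend on the parameters $M,\alpha,c^*,\gamma,\beta,L,a,d$ introduced below. They never depend on $n$, $m$ or $P$.

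### 3.1 Population Target

Let
$$\tilde g_m(x)=g^*(Z(x))$$
be the rule that gives each cell the Bayes label of its prototype. We call $\mathbb E\,\mathcal E(\tilde g_m)$ the bias term and $\mathcal E_{n,m}(P)-\mathbb E\,\mathcal E(\tilde g_m)$ the variance term. This comparison lets us charge each voting error to the regret at a prototype, whose law is $\mu$. No bound on the diameter of a cell is needed.

### 3.2 Rate of Convergence

We use the following conditions.

(A1) For all $x\in S$ and $r\ge0$, $\mu\{z:\rho(x,z)=r\}=0$.

(A2) There are $\alpha,c^*>0$ such that $\mathbb P\{\Delta(X)\le t\}\le c^*t^\alpha$ for all $t>0$.

(A3) There is a nondecreasing $h:[0,1]\to[0,\infty)$ such that, for all $j$ and all $x,z\in S$,
$$|P_j(x)-P_j(z)|\le h\big(\mu(B(x,\rho(x,z)))\big).$$

(A4) $\mathcal X$ is a subset of $\mathbb R^d$ with the Euclidean metric.

(A5) Condition (A4) holds with $S\subseteq[0,1]^d$. The measure $\mu$ has a density bounded by $a$, and $\mu(B(x,r))\ge r^d/a$ for $x\in S$ and $0<r\le\sqrt d$. For some $0<\beta\le1$, we have $|P_j(x)-P_j(z)|\le L|x-z|^\beta$ on $S$.

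Conditions (A1)–(A3) are those of Györfi and Weiss (2021), imposed on the support only. Condition (A5) combines Hölder continuity with the strong density assumption of Audibert and Tsybakov (2007), written in terms of balls. It implies (A1), and it implies (A3) with $h(s)=L(as)^{\beta/d}$.

Let $U_m$ be the minimum of $m$ independent uniform variables on $[0,1]$, and put
$$H_m=\big\{\mathbb E\,h(U_m)^{1+\alpha}\big\}^{1/(1+\alpha)}.$$
Since $\mathbb P(U_m>s)\le e^{-ms}$, we have $H_m\lesssim m^{-\gamma}$ when $h(s)=Ls^\gamma$, and $H_m\lesssim h(1/m)$ when $h$ is concave.

The bias term is handled by the usual nearest neighbor argument.

**Lemma 1.** *Under (A1)–(A3), $\mathbb E\,\mathcal E(\tilde g_m)\le2^{1+\alpha}c^*H_m^{1+\alpha}$.*

The variance term reduces to the joint law of the regret at one prototype and the mass of its cell.

**Lemma 2.** *Under (A1)–(A3), for every $\tau>0$,*
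$$\mathcal E_{n,m}(P)-\mathbb E\,\mathcal E(\tilde g_m)\lesssim(\tau+H_m)^{1+\alpha}+\frac mn\sum_y\mathbb E\left[\frac{1\{w_y(Z_1)>\tau\}}{w_y(Z_1)}\,e^{-n\mu(V_1)w_y(Z_1)^2/16}\right].$$

The geometry of the space enters only through the next lemma. Devroye et al. (2017) found the limit law of the normalized mass of a Voronoi cell for a fixed density. We need finite-sample lower tails that are uniform over distributions and localized to a level set of the regret.

**Lemma 3.** *Let $m\ge2$, $0<t<1$ and $\varepsilon>0$. For a label $y$, put*
$$\pi(t,\varepsilon)=\mathbb P\{t<w_y(Z_1)\le2t,\ \mu(V_1)\le\varepsilon\}.$$

*(i) Under (A2), $\pi(t,\varepsilon)\lesssim t^\alpha$.*

*(ii) Under (A1)–(A4), $\pi(t,\varepsilon)\lesssim t^\alpha m\varepsilon+H_{m-1}^\alpha$.*

*(iii) Under (A2) and (A5), $\pi(t,\varepsilon)\lesssim t^\alpha(m\varepsilon)^2$ whenever $t\ge m^{-\beta/d}$.*

For $\kappa\in\{1,2,3\}$, define the nondecreasing function on $(0,1]$
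$$\psi_\kappa(u)=\begin{cases}u^{(1+\alpha)/2},&\alpha<2\kappa-1,\\ u^\kappa\log(e/u),&\alpha=2\kappa-1,\\ u^\kappa,&\alpha>2\kappa-1.\end{cases}$$
The three lemmas give the following rates.

**Theorem 4.** *Let $2\le m\le n$.*

*(i) Under (A1)–(A3), $\mathcal E_{n,m}(P)\lesssim H_m^{1+\alpha}+\psi_1(m/n)$.*

*(ii) Under (A1)–(A4), $\mathcal E_{n,m}(P)\lesssim H_{m-1}^{1+\alpha}+\psi_2(m/n)$.*

*(iii) Under (A2) and (A5), $\mathcal E_{n,m}(P)\lesssim m^{-\beta(1+\alpha)/d}+\psi_3(m/n)$.*

### 3.3 Sharpness

Define three classes of distributions:

- $\mathcal P_1$ consists of those satisfying (A1)–(A3) with $h(s)=Ls^\gamma$, on any separable metric space.
- $\mathcal P_2$ consists of the members of $\mathcal P_1$ satisfying (A4), for a fixed $d\ge1$.
- $\mathcal P_3$ consists of those satisfying (A2) and (A5), for a fixed $d\ge1$. For this class we set $\gamma=\beta/d$.

Throughout this subsection, $0<\gamma\le1$ and $\alpha\gamma\le1$. The latter is the usual restriction $\alpha\beta\le d$ of Audibert and Tsybakov (2007). The constant $L>0$ is arbitrary, while $c^*$ and $a$ are sufficiently large in terms of the other parameters.

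On each class, suitably tuned $k$-NN has excess risk at most of order
$$n^{-\gamma(1+\alpha)/(2\gamma+1)}\tag{1}$$
(Györfi and Weiss, 2021, Section 3). We compare Proto-NN with this benchmark using one distribution that is difficult for both small and large $m$.

**Lemma 5.** *Let $\kappa\in\{1,2,3\}$. There are constants $c,C>0$ such that, for all $1\le m_0\le n$, some $P\in\mathcal P_\kappa$ satisfies*
$$\mathcal E_{n,m}(P)\ge c\,m_0^{-\gamma(1+\alpha)}\quad\text{for all }m\le m_0,\tag{2}$$
$$\mathcal E_{n,m}(P)\ge c\,\psi_\kappa(m_0/n)-C\,m_0^{-\gamma(1+\alpha)}\quad\text{for all }m\ge m_0.\tag{3}$$

**Theorem 6.** *For $\kappa\in\{1,2,3\}$ and all $1\le m\le n$,*
$$\sup_{P\in\mathcal P_\kappa}\mathcal E_{n,m}(P)\asymp m^{-\gamma(1+\alpha)}+\psi_\kappa(m/n).$$
*Moreover, as $n\to\infty$,*
$$\inf_{m\ge1}\sup_{P\in\mathcal P_\kappa}\mathcal E_{n,m}(P)\ \asymp\ \sup_{P\in\mathcal P_\kappa}\inf_{m\ge1}\mathcal E_{n,m}(P)\ \asymp\ \varrho_n,$$
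*where*
$$\varrho_n=\begin{cases}n^{-\gamma(1+\alpha)/(2\gamma+1)},&\alpha<2\kappa-1,\\ n^{-\gamma(1+\alpha)/(2\gamma+1)}(\log n)^{2\gamma/(2\gamma+1)},&\alpha=2\kappa-1,\\ n^{-\kappa\gamma(1+\alpha)/\{\kappa+\gamma(1+\alpha)\}},&\alpha>2\kappa-1.\end{cases}$$
*In particular, Proto-NN attains (1) on $\mathcal P_\kappa$ if and only if $\alpha<2\kappa-1$.*

**Remark 7.** Take $\gamma=1/10$ and $\alpha=9$, which covers Lipschitz posterior probabilities in dimension ten. The benchmark (1) is $n^{-5/6}$. The best rates of Proto-NN on $\mathcal P_1,\mathcal P_2,\mathcal P_3$ are $n^{-1/2}$, $n^{-2/3}$ and $n^{-3/4}$.

**Remark 8.** The lower bound for $\mathcal P_1$ is realized in a Euclidean space of dimension $O(\log n)$. It is caused by a few points attracting most nearest neighbor assignments, the phenomenon called hubness by Radovanović et al. (2010).

## 4 Other Smoothness Conditions

Without a margin condition, small cells do not affect the order of the risk.

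**Proposition 9.** *Suppose that $|P_j(x)-P_j(z)|\le L\rho(x,z)^\beta$ on $S$, with $0<\beta\le1$. Then*
$$\mathcal E_{n,m}(P)\le2L\,\mathbb E\,\rho(X,Z(X))^\beta+M\sqrt{m/n}.$$
*If $S\subseteq[0,1]^d$ with the Euclidean metric, the choice $m\asymp n^{d/(2\beta+d)}$ gives $\mathcal E_{n,m}(P)\lesssim n^{-\beta/(2\beta+d)}$.*

Chaudhuri and Dasgupta (2014) use a condition on ball averages.

(A6) For all $j$, $x\in S$ and $r>0$,
$$\left|P_j(x)-\frac1{\mu(B(x,r))}\int_{B(x,r)}P_j\,d\mu\right|\le L\,\mu(B(x,r))^\gamma .$$

For two classes, they show that $k$-NN attains (1) under (A1), (A2) and (A6). Proto-NN has no such guarantee.

**Theorem 10.** *Let $0<\gamma\le1$, $L>0$ and $\sigma=\min(1/3,L/24)$. For every $n$, there is a distribution on $\ell^2\times\{1,2\}$ satisfying (A1), (A6) and $\Delta\ge\sigma$ such that*
$$\mathcal E_{n,m}(P)\ge\sigma/128\qquad\text{for all }1\le m\le n.$$

This distribution satisfies (A2) for every $\alpha$, with $c^*=\sigma^{-\alpha}$.

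## 5 Discussion

The worst-case accuracy of Proto-NN is governed by the lower tail of the mass of a random Voronoi cell. Passing to a fixed Euclidean dimension improves this tail by one power, and the strong density assumption improves it by one more. Neither gain depends on the dimension, although the constants do.

Our lower bounds concern the worst case, and the difficult distributions depend on $n$. They are therefore compatible with universal consistency. They allow $m$ to depend on $n$ and $P$, but they do not cover a choice of $m$ based on the realized sample. For $\mathcal P_3$, the construction uses a support with many corners. The threshold for a fixed convex support in dimension $d\ge2$ may exceed $5$, and we have not determined it.

## Appendix A. Proofs

### A.1 Some Preparation

**Nearest prototypes.** Assume (A1)–(A3) and put
$$b(x)=h\big(\mu(B(x,\rho(x,Z(x))))\big).$$
For $x\in S$, (A3) gives $|P_j(x)-P_j(Z(x))|\le b(x)$ for all $j$. Hence
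$$|w_y(x)-w_y(Z(x))|\le2b(x),\qquad|\Delta(x)-\Delta(Z(x))|\le2b(x).\tag{4}$$
By (A1), the variables $\mu(B(x,\rho(x,Z_i)))$ are independent and uniform. Thus $b(x)$ has the law of $h(U_m)$ for every $x\in S$, and $b(X)$ is independent of $X$. By (A2) and Minkowski's inequality, for $\tau\ge0$ and $\lambda>0$,
$$\mathbb E\big[(\tau+b(X))\,1\{\Delta(X)\le\lambda(\tau+b(X))\}\big]\le c^*\lambda^\alpha(\tau+H_m)^{1+\alpha}.\tag{5}$$

**Voting errors.** This step needs no assumptions. Condition on the prototypes. Let $V$ be a cell with prototype $z$ and mass $v>0$. Put $y_0=g^*(z)$ and
$$D_y=\int_V(P_{y_0}-P_y)\,d\mu .$$
Let $p_0=\int_VP_{y_0}\,d\mu$ and $p_1=\int_VP_y\,d\mu$. If $D_y>0$, Chernoff's bound shows that $y$ receives at least as many votes as $y_0$ with probability at most
$$\{1-(\sqrt{p_0}-\sqrt{p_1})^2\}^n\le e^{-nD_y^2/(2v)}.$$
Replacing $y_0$ by $y$ on $V$ increases the risk by $D_y$. Therefore
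$$\mathcal E_{n,m}(P)-\mathbb E\,\mathcal E(\tilde g_m)\le\mathbb E\sum_V\sum_{y\ne y_0}(D_y)_+\,e^{-nD_y^2/(2v)}.\tag{6}$$

**A quantile inequality.** For a measurable set $Q$ and a measurable real function $\phi$,
$$\mu\big\{z\in Q:\ \mu\{x\in Q:\phi(x)\ge\phi(z)\}\le\varepsilon\big\}\le\varepsilon.\tag{7}$$
Indeed, the values $s$ with $\mu(Q\cap\{\phi\ge s\})\le\varepsilon$ form an interval unbounded above. The set in (7) is thus a countable increasing union of sets $Q\cap\{\phi\ge s\}$, each of mass at most $\varepsilon$.

### A.2 Proofs of Results in Section 3.2

**Proof of Lemma 1.** The label $\tilde g_m(x)$ has zero regret at $Z(x)$. By (4), its regret at $x$ is at most $2b(x)$. If this regret is positive, it is at least $\Delta(x)$. Apply (5) with $\tau=0$ and $\lambda=2$. ∎

**Proof of Lemma 2.** Consider one term of (6). Put $w=w_y(z)$ and $I=\int_Vb\,d\mu$. Since $w\ge\Delta(z)$, we have
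$$|D_y-vw|\le2I,\qquad\Delta(x)\le w+2b(x)\quad(x\in V\cap S).$$
We distinguish three cases.

*Case 1: $w\le\tau$.* Then $D_y\le\int_V(\tau+2b)\,d\mu$, and $\Delta\le\tau+2b$ on $V\cap S$.

*Case 2: $w>\tau$ and $I>vw/4$.* Then $D_y\le6I$. The points with $b\le w/8$ contribute at most $vw/8<I/2$ to $I$. At all other points, $\Delta\le10b$. Hence
$$D_y\le12\int_Vb\,1\{\Delta\le10b\}\,d\mu .$$

In both cases,
$$D_y\le12\int_V(\tau+b)\,1\{\Delta\le10(\tau+b)\}\,d\mu .$$
By (5), these terms have expected sum $\lesssim(\tau+H_m)^{1+\alpha}$.

*Case 3: $w>\tau$ and $I\le vw/4$.* Then $vw/2\le D_y\le3vw/2$. Since $se^{-s/16}\le16/e$,
$$D_ye^{-nD_y^2/(2v)}\le\tfrac32vw\,e^{-nvw^2/8}\le\frac9{nw}\,e^{-nvw^2/16}.$$
Distance ties have probability zero by (A1), so the pairs $(Z_l,\mu(V_l))$ are identically distributed. Summing over cells and labels proves the lemma. ∎

**Proof of Lemma 3.** Write $A=\{x\in S:t<w_y(x)\le2t\}$. Positive regrets are at least the margin, so
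$$\mu\{0<w_y\le s\}\le c^*s^\alpha\qquad(s>0).\tag{8}$$
This proves (i).

*Part (ii).* We use the cone covering of Stone (1977), with the cones placed at the other prototypes. Cover $\mathbb R^d\setminus\{0\}$ by $N_d$ cones such that any two vectors in one cone make an angle less than $\pi/3$.

Condition on $Z_2,\dots,Z_m$, and let $Z'(x)$ be the nearest of these points to $x$. For $i\ge2$ and a cone $\mathcal C$, put
$$Q=\{x:Z'(x)=Z_i\}\cap(Z_i+\mathcal C).$$
If $x,z\in Q$ and $|x-Z_i|\ge|z-Z_i|$, the law of cosines gives $|x-z|<|x-Z_i|$. Thus, when $Z_1=z\in Q$, the cell $V_1$ contains all such $x$. By (7), applied with $\phi(x)=|x-Z_i|$ and summed over the cones,
$$\mathbb P\{Z'(Z_1)=Z_i,\ \mu(V_1)\le\varepsilon\mid Z_2,\dots,Z_m\}\le N_d\,\varepsilon.\tag{9}$$

Let $b'=h(\mu(B(Z_1,|Z_1-Z'(Z_1)|)))$. If $Z_1\in A$ and $b'\le t/4$, then (A3) gives $0<w_y(Z'(Z_1))\le5t/2$. By (8) and (9),
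$$\mathbb P\{Z_1\in A,\ b'\le t/4,\ \mu(V_1)\le\varepsilon\}\le N_d\,\varepsilon\,mc^*(5t/2)^\alpha .$$
The variable $b'$ is independent of $Z_1$ and has the law of $h(U_{m-1})$. By the inequalities of Markov and Jensen,
$$\mathbb P\{Z_1\in A,\ b'>t/4\}\le c^*(2t)^\alpha(4H_{m-1}/t)^\alpha\lesssim H_{m-1}^\alpha .$$
Adding the two bounds proves (ii).

*Part (iii).* One factor $m\varepsilon$ comes from a second prototype close to $Z_1$. The other comes from the smallness of the half-ball that faces away from it.

*Step 1: localization.* Put $\ell=\{t/(4\max(L,1))\}^{1/\beta}\le1$. The assumption on $t$ gives $m\ell^d\gtrsim1$.

Choose a maximal subset of $A$ with pairwise distances greater than $\ell$. The balls of radius $\ell/2$ around its points are disjoint and have mass $\gtrsim\ell^d$. On their intersections with $S$, we have $0<w_y\le3t$. By (8), there are $\lesssim t^\alpha\ell^{-d}$ of them. The concentric balls of radius $2\ell$ cover the $\ell$-neighborhood of $A$, so
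$$\operatorname{Vol}\{x\in\mathbb R^d:\operatorname{dist}(x,A)<\ell\}\lesssim t^\alpha.\tag{10}$$

Put $s=(2a\varepsilon)^{1/d}$. If $4s>\ell$, then $m\varepsilon\gtrsim1$ and (i) suffices. Assume therefore that $4s\le\ell$. By (A5), every ball of radius $s$ centered in $S$ has mass greater than $\varepsilon$.

*Step 2: reduction to half-balls.* Let $r_k=2^{-k}\ell$ for $0\le k\le k_*$, where $k_*$ is the largest index with $r_k\ge4s$. For a unit vector $\theta$, define
$$B^-(z,r,\theta)=\{x\in B(z,r):\langle x-z,\theta\rangle\le0\},$$
$$E_k(\theta)=\{z\in A:\mu(B^-(z,r_k,\theta))\le\varepsilon\}.$$

If $\mu(V_1)\le\varepsilon$, another prototype lies within $2s$ of $Z_1$, since otherwise $B(Z_1,s)\subseteq V_1$. At the cost of a factor $m$, assume that it is $Z_2$. Let $\theta$ be the direction of $Z_2-Z_1$, and let $R=\min_{i\ge3}|Z_i-Z_1|$, with $R=\infty$ if $m=2$.

Whenever $R>2r$, the cell $V_1$ contains $B^-(Z_1,r,\theta)\cap S$. Considering the first $k$ with $R>2r_k$, we see that one of the following holds:

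- $Z_1\in E_0(\theta)$;
- $Z_1\in E_k(\theta)$ and $R\le4r_k$, for some $1\le k\le k_*$;
- $Z_1\in A$ and $R\le16s$.

The density bound gives $\mathbb P(R\le r\mid Z_1,Z_2)\lesssim mr^d$. Integrate $Z_2$ over $B(Z_1,2s)$ in polar coordinates, again using the density bound. Since $s^d\asymp\varepsilon$ and $mr_0^d\gtrsim1$, we obtain
$$\pi(t,\varepsilon)\lesssim m\varepsilon\,\sup_\theta\left\{m\sum_{k=0}^{k_*}r_k^d\,\mu(E_k(\theta))+m\varepsilon\,\mu(A)\right\}.\tag{11}$$

*Step 3: summation over scales.* To avoid losing a logarithm, we pack holes in the support. This is a Carleson-type argument of a kind standard in geometric measure theory (see David and Semmes, 1993).

Fix $\theta$. Choose a maximal set $z_1,\dots,z_{J_k}$ in $E_k(\theta)$ with pairwise distances greater than $r_k/2$. The sets $Q_j=E_k(\theta)\cap B(z_j,r_k/2)$ cover $E_k(\theta)$ and have diameter at most $r_k$. Apply (7) to $Q_j$ with $\phi(x)=-\langle x,\theta\rangle$. Every $z\in Q_j$ belongs to the set on its left side, so $\mu(Q_j)\le\varepsilon$. Hence
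$$\mu(E_k(\theta))\le J_k\,\varepsilon .$$

Let $o_j=z_j-r_k\theta/2$. The ball $B(o_j,r_k/2)$ lies in $B^-(z_j,r_k,\theta)$ and so has mass at most $\varepsilon$. Since $s\le r_k/4$, the support cannot meet $B(o_j,r_k/4)$. Every $x\in B(o_j,r_k/8)$ therefore satisfies
$$r_k/8\le\operatorname{dist}(x,S)\le\operatorname{dist}(x,A)\le5r_k/8 .$$
For fixed $k$, these smaller balls are disjoint. A given $x$ satisfies the displayed inequalities for at most three values of $k$. By (10),
$$\sum_kJ_kr_k^d\lesssim t^\alpha .$$
Substituting this and $\mu(A)\lesssim t^\alpha$ in (11) proves (iii). ∎

**Proof of Theorem 4.** Let $u=m/n$. Take $\tau=\sqrt u$ in (i) and (ii), and $\tau=\max(\sqrt u,m^{-\beta/d})$ in (iii). Since $u^{(1+\alpha)/2}\le\psi_\kappa(u)$ and $H_m\le H_{m-1}$, it remains to bound the last term in Lemma 2.

Split it according to $t<w_y(Z_1)\le2t$, where $t=2^k\tau<1$ and $k\ge0$. With $\lambda=nt^2/16$, one such range contributes at most
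$$\frac ut\int_0^\infty\lambda e^{-\lambda\varepsilon}\,\pi(t,\varepsilon)\,d\varepsilon .$$
The term $t^\alpha(m\varepsilon)^{\kappa-1}$ in Lemma 3 gives a contribution $\lesssim u^\kappa t^{\alpha+1-2\kappa}$. As $\tau\ge\sqrt u$, these contributions sum to $\lesssim\psi_\kappa(u)$.

The additional term in Lemma 3(ii) contributes at most a constant times
$$\sum_t\frac ut\,H_{m-1}^\alpha\lesssim\sqrt u\,H_{m-1}^\alpha\le u^{(1+\alpha)/2}+H_{m-1}^{1+\alpha}.\qquad∎$$

### A.3 Proofs of Results in Section 3.3

**Proof of Lemma 5.** Put $p=1$ if $\kappa\in\{1,2\}$ and $p=d$ if $\kappa=3$. In all cases write $\beta=\gamma p$, so that $\beta\le\min(1,p/\alpha)$.

*Step 1: the distribution.* Let
$$K=\lceil C_1m_0^{1/p}\rceil,\qquad K_0=\lceil K^{1-\alpha\gamma}\rceil+1,$$
where the constant $C_1\ge14\sqrt p$ is large enough that $K_0\le K$. For $\nu\in\mathcal G=\{1,\dots,K\}^p$ and a small constant $\sigma\le1/2$, put
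$$\Delta_\nu=\sigma\left(\frac{|\nu|_\infty}K\right)^{p/\alpha},\qquad q_\nu=\min\left\{\frac12,\ \frac{K^p}{8n\Delta_\nu^2}\right\}.$$

We work in a Euclidean space and identify $\mathbb R^p$ with its first $p$ coordinates. Let $\omega=10\sqrt p$. For each $\nu$, the measure $\mu$ has a block of mass $K^{-p}$ inside $B(\omega\nu,1)$. With $q=q_\nu$, the blocks are as follows.

- For $\kappa=1$, take $J=\lfloor1/(2q)\rfloor$ unit vectors $v_i$ with pairwise distances at least $1.2$. The block has $J$ satellites $B(\omega\nu+v_i/2,0.01)$, each carrying a fraction $q$ of its mass. The core $B(\omega\nu,0.01)$ carries the rest. The measure is uniform on each ball. Since $J\le n$, a standard spherical packing provides such vectors in dimension $O(\log n)$.
- For $\kappa=2$, use the same construction in $\mathbb R^d$ with $J=1$.
- For $\kappa=3$, the block is uniform on the cube $\omega\nu+[0,d^{-1/2}]^d$.

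Only labels $1$ and $2$ occur. On block $\nu$, set $P_2-P_1=\zeta_\nu\Delta_\nu$, where $\zeta_\nu=(-1)^{\nu_1}$ if $|\nu|_\infty\le K_0$ and $\zeta_\nu=1$ otherwise.

*Step 2: membership in $\mathcal P_\kappa$.* Condition (A1) holds because $\mu$ has a density. Counting blocks gives $\mathbb P\{\Delta(X)\le t\}\le(t/\sigma)^\alpha$, which is (A2) for $c^*\ge\sigma^{-\alpha}$.

The function $t^{p/\alpha}$ is $\beta$-Hölder on $[0,1]$, and $\Delta_\nu\le3^{p/\alpha}\sigma K^{-\beta}$ when $|\nu|_\infty\le K_0$. Hence, with $C_2$ depending only on $p$ and $\alpha$,
$$|\zeta_\nu\Delta_\nu-\zeta_{\nu'}\Delta_{\nu'}|\le C_2\,\sigma\,(|\nu-\nu'|_\infty/K)^\beta.\tag{12}$$

For $\kappa\le2$, a ball centered in block $\nu$ that reaches block $\nu'$ contains at least $|\nu-\nu'|$ whole blocks. Thus (12) gives (A3) for small $\sigma$.

For $\kappa=3$, shrink the space by the factor $\omega(K+1)$, which leaves the rule unchanged. The support then lies in $[0,1]^d$, and the density is bounded in terms of $d$. The cubes have side and spacing of order $1/K$, so $\mu(B(x,r))\gtrsim r^d$ for $x\in S$ and $r\le\sqrt d$. Points of different blocks are at distance $\gtrsim|\nu-\nu'|/K$. Thus (12) gives the Hölder condition for small $\sigma$, and (A5) holds for large $a$. We continue in the original scale.

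*Step 3: proof of (2).* Let $m\le m_0$ and $j=\lfloor K/(C_1m^{1/p})\rfloor\ge1$. Fix $\nu$ with $\nu,\nu+e_1\in\mathcal G$.

The blocks with $|\nu'-\nu|_\infty<j$ have total mass at least $(j/K)^p\ge(2C_1)^{-p}/m$. Those with $|\nu'-\nu|_\infty\le3\sqrt p\,j$ have total mass at most $(7\sqrt p\,j/K)^p\le1/(2m)$. With probability at least $(2C_1)^{-p}/2$, exactly one prototype falls in the larger set, and it lies in the smaller one.

On this event, every point of blocks $\nu$ and $\nu+e_1$ is within $\omega\sqrt p\,j+2$ of that prototype. Its distance to any other prototype is at least $\omega(3\sqrt p\,j-1)-2$, which is larger. Both blocks then lie in one cell.

Apply this to the disjoint pairs $\{\nu,\nu+e_1\}\subseteq\{1,\dots,K_0\}^p$ with $\nu_1$ odd. The two blocks have opposite Bayes labels, so a common prediction costs at least $K^{-p}\Delta_\nu$. Since $K_0\ge2$, summing over the pairs gives
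$$\mathcal E_{n,m}(P)\gtrsim(K_0/K)^{p+p/\alpha}\ge K^{-p\gamma(1+\alpha)}\gtrsim m_0^{-\gamma(1+\alpha)}.$$

*Step 4: small cells.* Now let $m\ge m_0$. We may assume $m_0\ge2p+2$, because otherwise (3) is trivial for large $C$. All cells below are intersected with $S$.

Call block $\nu$ *sealed* if it and all its grid neighbors $\nu\pm e_i\in\mathcal G$ contain prototypes. In that case, a point has its nearest prototype in block $\nu$ if and only if it belongs to that block.

The "if" part follows from $\omega>4$. For the converse, let $\nu'\ne\nu$. Move $\nu$ one step toward $\nu'$ along a coordinate where they differ most, and call the result $\nu''$. Then
$$|\nu'-\nu|^2-|\nu'-\nu''|^2\ge|\nu'-\nu|/\sqrt p ,$$
so $\omega|\nu'-\nu''|\le\omega|\nu'-\nu|-5$. Every point of block $\nu'$ is therefore closer to all of block $\nu''$ than to any point of block $\nu$.

We also need an occupancy bound. Let $W_1,\dots,W_l$, with $l\le2p+2$, have masses at most $K^{-p}$. Assigning a separate group of $\lfloor m_0/l\rfloor$ prototypes to each set shows that
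$$\mathbb P\{\text{each }W_i\text{ contains a prototype}\}\gtrsim\prod_{i=1}^lK^p\mu(W_i).\tag{13}$$

Let $F_\nu$ be the union of the cells contained in block $\nu$ whose mass is at most $qK^{-p}$, where $q=q_\nu$. We claim that
$$\mathbb E\,\mu(F_\nu)\gtrsim q^\kappa K^{-p}.\tag{14}$$

For $\kappa\le2$, fix a satellite. By (13), with probability $\gtrsim q$ the block is sealed and both the core and this satellite contain prototypes. Points of these two balls are then assigned within their own ball. Points of other satellites are within $0.52$ of a core prototype and at least $0.58$ from the fixed satellite. Hence the fixed satellite is a union of cells and lies in $F_\nu$. This gives $\mathbb E\,\mu(F_\nu)\gtrsim Jq^2K^{-1}$, which is (14) in both cases.

For $\kappa=3$, use coordinates in which the block is $[0,1]^d$. Put
$$\eta=\frac{q^{1/d}}{8d^{3/2}},\qquad W_1=[0,\eta]^d,\qquad W_2=[3\sqrt d\,\eta,\ 4\sqrt d\,\eta]^d .$$
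By (13), with probability $\gtrsim q^2$ the block is sealed and both sets contain prototypes. Let $z'$ be a prototype in $W_2$. The nearest prototype $z$ of any point of $W_1$ lies in $[0,2\sqrt d\,\eta]^d$. Every $x$ in the cell of $z$ satisfies
$$2\sqrt d\,\eta\sum_ix_i\le2\langle x,z'-z\rangle\le|z'|^2\le16d^2\eta^2 .$$
This cell therefore lies in $[0,q^{1/d}]^d$. Thus $W_1\subseteq F_\nu$, and $\mu(W_1)\asymp qK^{-d}$ gives (14).

*Step 5: proof of (3).* Condition on the prototypes, and let $V\subseteq F_\nu$ be a cell with $\zeta_\nu=1$. Modify the law of the sample by making labels $1$ and $2$ equally likely in $V$. Under the modified law, the rule outputs label $2$ on $V$ with probability at most $1/2$.

The Kullback–Leibler divergence of the true law from the modified one is at most $n\mu(V)\Delta_\nu^2\le1/8$. By Pinsker's inequality, the true probability of a wrong vote on $V$ is at least $1/4$.

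Put $u_0=m_0/n$ and $f(t)=t\min(1,u_0/t^2)^\kappa$. Since $q_\nu\asymp\min(1,u_0/\Delta_\nu^2)$, inequality (14) yields
$$\mathcal E_{n,m}(P)\gtrsim K^{-p}\sum_{|\nu|_\infty>K_0}f(\Delta_\nu).$$

To evaluate the sum, let $\xi$ be uniform on $(0,1]^p$ and put $T=\sigma|\xi|_\infty^{p/\alpha}$. Let $\nu=\lceil K\xi\rceil$ coordinatewise. If $|\nu|_\infty>K_0$, then $T\asymp\Delta_\nu$ and $f(T)\asymp f(\Delta_\nu)$. The remaining values of $\xi$ contribute at most $(K_0/K)^{p+p/\alpha}\lesssim m_0^{-\gamma(1+\alpha)}$ to $\mathbb Ef(T)$. Finally,
$$\mathbb Ef(T)=\alpha\sigma^{-\alpha}\int_0^\sigma t^\alpha\min(1,u_0/t^2)^\kappa\,dt\asymp\psi_\kappa(u_0).$$
This proves (3). ∎

**Proof of Theorem 6.** The upper bound for a given $m$ is Theorem 4, the case $m=1$ being trivial. For the lower bound, take $m_0=m$ in Lemma 5. Inequality (2) gives the first term. Substituting (2) in (3) gives the second.

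Now let $m_*=\varrho_n^{-1/\{\gamma(1+\alpha)\}}$. In each of the three cases, direct substitution shows that $m_*\to\infty$, $m_*/n\to0$ and $\psi_\kappa(m_*/n)\asymp\varrho_n$. Taking $m=\lceil m_*\rceil$ gives $\inf_m\sup_P\mathcal E_{n,m}(P)\lesssim\varrho_n$.

Apply Lemma 5 with $m_0=\lceil\Lambda m_*\rceil$, where $\Lambda$ is a large constant. For $m\le m_0$, inequality (2) gives risk $\gtrsim\varrho_n$. For $m\ge m_0$, inequality (3) gives risk at least
$$c\,\psi_\kappa(m_*/n)-C\Lambda^{-\gamma(1+\alpha)}\varrho_n\gtrsim\varrho_n .$$
Hence $\sup_P\inf_m\mathcal E_{n,m}(P)\gtrsim\varrho_n$. Since $\sup\inf\le\inf\sup$, the proof is complete. ∎

### A.4 Proofs of Results in Section 4

**Proof of Proposition 9.** The regret of $\tilde g_m$ at $x$ is at most $2L\rho(x,Z(x))^\beta$. Each term in (6) is at most $\sqrt{v/n}$, and $\sum_V\sqrt v\le\sqrt m$. This proves the first claim.

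The second follows from a standard packing argument (see Biau and Devroye, 2015). Among the $m+1$ points $X,Z_1,\dots,Z_m$, let $r_i$ be the distance from the $i$th point to its nearest neighbor. The open balls of radius $r_i/2$ are disjoint and lie in a fixed bounded set, so $\sum_ir_i^d\lesssim1$. Exchangeability and Jensen's inequality give $\mathbb E|X-Z(X)|^\beta\lesssim m^{-\beta/d}$. ∎

**Proof of Theorem 10.** Take orthonormal vectors $e_0,e_+,e_-$ and $f_j^\pm$, for $1\le j\le2n$. Let $\mu$ be uniform on each of the following segments, and define $\varphi=P_2-P_1$ as shown.

| Segment | Points | Mass | $\varphi$ |
|---|---|---|---|
| Hub $\pm$ | $\pm e_0+se_\pm$, $0\le s\le1$ | $1/4$ | $\pm3\sigma$ |
| Positive spoke $j$ | $-e_+-2e_-+tf_j^+$, $10\le t\le11$ | $1/(8n)$ | $\sigma$ |
| Negative spoke $j$ | $-2e_+-e_-+tf_j^-$, $10\le t\le11$ | $1/(8n)$ | $-\sigma$ |

A sphere meets a segment in at most two points, so (A1) holds. Also $\Delta\ge\sigma$.

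To prove (A6), it suffices to show that the average of $\varphi$ over any ball $B$ centered at $x\in S$ differs from $\varphi(x)$ by at most $24\sigma\mu(B)$. This is immediate if $\mu(B)\ge1/4$, or if all the mass of $B$ lies on the segment of $x$. These two cases cover every ball centered on a hub.

Let $x$ lie on a positive spoke, with parameter $t$; negative spokes are symmetric. Its squared distances to the points with parameter $s$ on the positive and negative hubs are
$$t^2+6+s^2+2s\qquad\text{and}\qquad t^2+6+s^2+4s.\tag{15}$$
Its squared distance to every other spoke is at least $t^2+100$.

A ball not covered by the two cases above therefore contains the spoke of $x$ and initial pieces of the two hubs, and nothing else. The lengths $s_-\le s_+<1$ of these pieces satisfy $s_+^2+2s_+=s_-^2+4s_-$. Hence
$$\left|\int_B(\varphi-\sigma)\,d\mu\right|=\frac\sigma4\,|2s_+-4s_-|\le\frac{\sigma s_+^2}4\le4\sigma\mu(B)^2,$$
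because $\mu(B)\ge s_+/4$. This proves (A6).

Now let $m\le n$. Consider the event that exactly one prototype lies on a hub with parameter $s\le1/m$, and that it lies on the positive hub with $s\le1/(2m)$. Its probability is
$$\tfrac18\{1-1/(2m)\}^{m-1}\ge\tfrac1{16}.$$
On this event, (15) and its symmetric version show that every spoke without a prototype lies in the cell of that prototype. At least $n$ spokes of each sign have no prototype. Whichever label the cell receives, mass at least $1/8$ is misclassified with regret $\sigma$. Thus $\mathcal E_{n,m}(P)\ge\sigma/128$. ∎
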